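# Network Slicing: Tight Limits of Competitive Equilibria under Path Loss and Low-Rank Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network slicing market with sigmoid user utilities need not have a competitive equilibrium. The clock auction of Promponas and Tassiulas reaches an $\epsilon$-competitive equilibrium, with a Shapley–Folkman bound on $\epsilon$ that is linear in the number $K$ of Network Providers (NPs). We show how far any mechanism that clears the market at linear prices can improve on this. Our measure is the total regret of the Service Providers (SPs), in the worst case over capacities and service classes. For every connectivity matrix, we characterize it within a factor $O(\log K)$ by a packing quantity. For two families of matrices we find its exact worst-case order. If users lie in a fixed planar square and connectivity at distance $s$ is $(1+s^2)^{-\alpha/2}$, $\min\{1,s^{-\alpha}\}$ or $(1+s)^{-\alpha}$, with $\alpha>0$ fixed, the order is $1$, $K^{1/3}$ or $K^{1/2}$, respectively. If the connectivity matrix has rank at most $d$, where $d\ge3$, the order is $K^{1-2/(d-1)}$, with absolute constants. The lower bounds come from explicit markets. The upper bounds come from a new intra-slice allocation, which can be run after the existing auction.

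**Index Terms:** Network Slicing, Competitive Equilibrium, Duality Gap, Path Loss, Lower Bounds

## I. Introduction

Network slicing lets Service Providers (SPs) lease radio resources from Network Providers (NPs) and divide them among their own users. Much of the traffic carried in this way is inelastic: a user gains little until its share approaches a prerequisite. The resulting utilities are not concave, and there may be no prices at which demand equals supply.

Promponas and Tassiulas [1] address this by letting the SPs bid with concave envelopes in a clock auction. Up to a regularization term, each SP then falls short of its best profit by at most the sum of the $K$ largest nonconcavities of its users, where $K$ is the number of NPs. Each radio access network counts as one NP, so the guarantee deteriorates linearly as the network becomes denser.

Linear growth is to be expected when the market consists of $K$ isolated cells. In the model of [1], however, every user can draw on every NP, at a rate given by a connectivity factor that depends on path loss. Capacity that is too small to satisfy one user can therefore help another, at some cost in efficiency. We ask how much of the error such substitution can remove.

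### A. Related Work

**Duality Gaps & Approximate Equilibria:** The Shapley–Folkman lemma was applied to markets by Starr [2] and to duality gaps by Aubin and Ekeland [3]. The guarantee in [1] rests on the version of Udell and Boyd [4]. That bound, and its refinement by Bi and Tang [5], can grow linearly with the number of coupling constraints. The approximate version in [6] perturbs the constraints. Dey and Xu [7] obtain vanishing gaps for smooth problems as the number of blocks grows, whereas we let the number of constraints grow. The identity between total regret and duality gap is classical [8]. Duguet et al. [9] develop it for combinatorial markets and bound the regret, for monotone valuations, by a sum with up to one term per item. We know of no earlier bound, upper or lower, that determines the gap of the slicing market from its connectivity.

**Path Loss & Low Rank:** The behavior of path loss near the transmitter is known to affect capacity and interference in dense networks [10], [11]. We find a similar sensitivity in market equilibria, even among bounded laws with the same tail. Low-rank processing times have been studied in scheduling [12], [13], where the question is the approximability of the makespan.

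**Geometric Tools:** Our rounding over dyadic scales is modeled on Dudley's entropy integral [14]. Lemma 6 adapts the nets of Dudley [15] and of Bronshtein and Ivanov [16], and uses Kneser's argument for parallel volumes [17]. We also borrow Minty's parametrization of monotone sets [18] and the ordering of points along a space-filling curve [19]. For rank four and above we invoke a theorem of Naszódi, Nazarov and Ryabogin [20].

### B. Contributions

Let $\Gamma(\beta)$ be the least achievable total regret under the connectivity matrix $\beta$, in the worst case over capacities and service classes. Theorem 1 determines $\Gamma(\beta)$ for every $\beta$ within a logarithmic factor. Theorems 2 and 3 give the following matching upper and lower bounds. The path-loss rows assume a fixed planar square and a fixed $\alpha$. Theorem 2 also covers higher dimensions and gives the exact dependence on the size of the region.

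| Connectivity | Worst-case $\Gamma(\beta)$ |
|---|---|
| Smooth path loss, $(1+s^2)^{-\alpha/2}$ | $\Theta(1)$ |
| Truncated path loss, $\min\{1,s^{-\alpha}\}$ | $\Theta(K^{1/3})$ |
| Shifted path loss, $(1+s)^{-\alpha}$ | $\Theta(K^{1/2})$ |
| Rank at most $3$ | $\Theta(1)$ |
| Rank at most $d$, for $d\ge4$ | $\Theta(K^{1-2/(d-1)})$ |

One might expect the rank simply to replace $K$ in the Shapley–Folkman bound. The last two rows show that a bound independent of $K$ exists up to rank three and fails from rank four on. For a fixed number of SPs, the table also gives the worst-case order of the least $\epsilon$ for which an $\epsilon$-competitive equilibrium exists.

## II. Market Model & Regret

This section recalls the market of [1] and defines the quantity that we bound.

### A. Market Model

*1) Network Providers:* NP $k\in\{1,\dots,K\}$ has capacity $C_k\ge0$ and sells at a unit price $c_k$.

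*2) Service Providers & Associated Users:* The finite set $\mathcal U$ of users is divided into sets $\mathcal U_m$, one for each of $M$ SPs. User $i$ has connectivity $\beta_{ki}\in(0,1]$ to NP $k$. If it is assigned amounts $r_{ki}\ge0$, it obtains $z_i=\sum_k\beta_{ki}r_{ki}$ and has utility
$$u_i(z_i)=\frac1{1+\exp(-t_i(z_i-q_i))}.$$
The parameters $t_i,q_i\ge0$ form its service class. SP $m$ buys a vector $x_m\succeq\sum_{i\in\mathcal U_m}r_i$ and earns
$$\Psi_m=\sum_{i\in\mathcal U_m}u_i(z_i)-c^Tx_m .$$
Let $\psi_m^*(c)$ be the supremum of this profit at prices $c$.

An *outcome* consists of prices, purchases with $\sum_mx_m=C$, and feasible intra-slice allocations. The *regret* of SP $m$ is $\epsilon_m=\psi_m^*(c)-\Psi_m$. The outcome is an *$\epsilon$-competitive equilibrium* if $\epsilon_m\le\epsilon$ for all $m$.

### B. Concavification & the Gap

The concave envelope $\hat u_i$ of $u_i$ on $[0,\infty)$ is affine on an interval $[0,w_i]$. It equals $u_i$ at $0$ and on $[w_i,\infty)$. If $t_i,q_i>0$ then $w_i>q_i$, and otherwise we take $w_i=0$.

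Let $W$ and $\hat W$ be the maxima of $\sum_iu_i(z_i)$ and $\sum_i\hat u_i(z_i)$ subject to $\sum_ir_i\preceq C$.

**Definition 1 (Gap).** The gap of a market is $G=\hat W-W$. We write $\Gamma(\beta)$ for the supremum of $G$ over all capacities and service classes.

Deleting users cannot increase $\Gamma$, since a user with $t_i=0$ has constant utility. The next lemma is the classical regret identity [8], [9] in our setting.

**Lemma 1.** *The minimum of $\sum_m\epsilon_m$ over all outcomes equals $G$.*

*Proof:* A negative price makes the regret infinite, so let $c\succeq0$ and put $\pi_i=\min_kc_k/\beta_{ki}$. Then $\psi_m^*(c)=\sum_{i\in\mathcal U_m}\sup_{z\ge0}(u_i(z)-\pi_iz)$. These suprema do not change when $\hat u_i$ replaces $u_i$. Hence
$$\sum_m\epsilon_m=L(c)-\sum_iu_i(z_i),\qquad L(c):=c^TC+\sum_i\sup_{z\ge0}\big(\hat u_i(z)-\pi_iz\big).\tag{1}$$
Here $L$ is the dual function of the concavified problem. That problem has a Lipschitz concave objective and linear constraints, so $\min_{c\succeq0}L(c)=\hat W$. The largest value of $\sum_iu_i(z_i)$ over outcomes is $W$, because unused capacity can be assigned to any SP. ∎

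Thus the least $\epsilon$ for which an $\epsilon$-competitive equilibrium exists lies between $G/M$ and $G$.

Upper bounds on $\Gamma$ also apply to the auction of [1]. Let $U_m(x)$ be the best concavified utility that SP $m$ can derive from $x$. In that auction, the SP demands the maximizer $\hat x_m$ of $U_m(x)-c^Tx-\lambda_m\|x\|^2$, for a small $\lambda_m>0$.

**Lemma 2.** *Let $c\succ0$, and let $x_m^*$ be a purchase attaining $\psi_m^*(c)$. Some intra-slice allocation of $\hat x_m$ has*
$$\epsilon_m\le\Gamma(\beta)+\lambda_m\big(\|x_m^*\|^2-\|\hat x_m\|^2\big).$$

*Proof:* Comparing $\hat x_m$ with $x_m^*$ and using $\hat u_i\ge u_i$ gives
$$U_m(\hat x_m)-c^T\hat x_m\ge\psi_m^*(c)-\lambda_m\big(\|x_m^*\|^2-\|\hat x_m\|^2\big).$$
The market with users $\mathcal U_m$ and capacities $\hat x_m$ has an allocation of true utility at least $U_m(\hat x_m)-\Gamma(\beta)$. ∎

This is the regret bound of [1, Theorem 1], with $\Gamma(\beta)$ in place of the sum of $K$ nonconcavities.

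## III. Connectivity & the Gap

In this section we relate $\Gamma(\beta)$ to a packing problem that involves only $\beta$.

### A. The Packing Profile

Given a nonempty set $A$ of NPs with positive prices, define
$$\pi_i=\min_{k\in A}\frac{c_k}{\beta_{ki}},\qquad e_{ki}=\frac{\pi_i\beta_{ki}}{c_k}\in(0,1].$$
The *efficiency* $e_{ki}$ compares a unit of money spent on NP $k$ with a unit spent on the best NP for user $i$. For allocations that use only NPs in $A$,
$$\pi_iz_i=\sum_{k\in A}e_{ki}\,c_kr_{ki}.\tag{2}$$
We say that $k$ is *$\eta$-close* to $i$ if $e_{ki}\ge1-\eta$. We call $i$ an *owner* of $k$ if $e_{ki}=1$.

**Definition 2 (Packing profile).** A *configuration* is a triple $(A,U,c)$, with $U\subseteq\mathcal U$, in which every $k\in A$ has an owner in $U$. An *$\eta$-packing* of it is a vector $\mu\in\mathbb R_+^A$ such that
$$\sum_{k\text{ is }\eta\text{-close to }i}\mu_k\le1\qquad\text{for every }i\in U.$$
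For $0\le\eta\le1$, let $N(\eta)$ be the supremum of $|\mu|=\sum_k\mu_k$ over all configurations and their $\eta$-packings. Let $\Lambda=\sup_{0<\eta\le1}\eta N(\eta)$.

The function $N$ is nonincreasing, and both $N(\eta)$ and $\Lambda$ lie in $[1,K]$. Call $J\subseteq U$ an *$\eta$-cover* if every $k\in A$ is $\eta$-close to a member of $J$. Summing the packing constraints over such a $J$ gives $|\mu|\le|J|$.

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that, for every connectivity matrix $\beta$,*
$$\gamma\Lambda\le\Gamma(\beta)\le\min\Big\{K,\ 8\int_0^1N(\eta)\,d\eta\Big\}\le8(1+\ln K)\Lambda .$$

We prove the first two inequalities in Lemmata 3 and 4.

### B. Markets with a Large Gap

Fix any sigmoid $u$ with $t,q>0$. Choose the unit of resources so that the affine part of $\hat u$ has slope $1$, and let $q$ and $w$ refer to this unit. Put $g(z)=u(z)-u(0)$.

Then $g(z)\le z$, and $g$ is strictly convex on $[0,q]$. Moreover $g(q)<q$, since equality would force $g'(q)>1$ and contradict $g(z)\le z$. Define the positive constants
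$$\kappa=\min\{1/2,\ 1-g(q)/q\},\qquad\gamma_u=\kappa q/2 .$$

**Lemma 3.** *Let $\mu$ be an $\eta$-packing of $(A,U,c)$. Give each $k\in A$ capacity $q\mu_k/(2c_k)$, and each $i\in U$ utility $u(\pi_iz)$. Give all other NPs capacity zero and all other users constant utility. Then $G\ge\gamma_u\eta|\mu|$.*

*Proof:* We measure all utilities relative to the empty allocation. Assign the capacity of each NP to one of its owners. By the packing constraint and (2), every user then has $\pi_iz_i\le q/2<w$. The concavified gain is therefore $q|\mu|/2$.

Now take any feasible allocation, and let $y_i=\sum_{k\in A}c_kr_{ki}$ for $i\in U$. If $y_i\le q$, then (2) and convexity give
$$g(\pi_iz_i)\le g(y_i)\le(1-\kappa)y_i .$$
If $y_i>q$, at most $q/2$ of this money is spent on NPs that are $\eta$-close to $i$. Hence
$$g(\pi_iz_i)\le\pi_iz_i\le(1-\eta/2)y_i .$$
In both cases the gain is at most $(1-\kappa\eta)y_i$. Since $\sum_iy_i\le q|\mu|/2$, the claim follows. ∎

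We will mostly use a special case. Suppose that there are $K$ users, with $e_{kk}=1$ and $e_{ki}\le1-\eta$ for $k\ne i$. Then $\mu\equiv1$ is an $\eta'$-packing for every $\eta'<\eta$, and so
$$G\ge\gamma_u\eta K.\tag{3}$$

### C. Intra-Slice Rounding

We now take an arbitrary market and round its concavified optimum. Delete the users with $t_i=0$ and the NPs with $C_k=0$. If no user or no NP remains, then $G=0$. Otherwise let $\hat r$ be a concavified optimum with multipliers $c$.

Each $\hat r_i$ maximizes $\hat u_i(z_i)-c^Tr_i$, and $\hat u_i$ is strictly increasing. Hence $c\succ0$. Define efficiencies at these prices, with $A$ the set of all remaining NPs. Then $\hat r_{ki}>0$ implies $e_{ki}=1$, and $\hat z_i$ maximizes $\hat u_i(z)-\pi_iz$.

Let $F=\{i:0<\hat z_i<w_i\}$. Users outside $F$ have $u_i(\hat z_i)=\hat u_i(\hat z_i)$ and keep their allocations. For $i\in F$, the slope of $\hat u_i$ on $[0,w_i]$ must equal $\pi_i$. Therefore
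$$y_i:=c^T\hat r_i=\hat u_i(\hat z_i)-u_i(0)\ <\ h_i:=\pi_iw_i=u_i(w_i)-u_i(0)\le1 .$$

We call $\hat r_i$ the *holding* of $i$ and measure all resources in money. We will redistribute the holdings within $F$ so that each user either receives nothing or is *served*. A served user $j$ receives amounts $v_k$ with $\sum_ke_{kj}v_k=h_j$, so by (2) it gains exactly $h_j$. Consequently,
$$G\le\sum_{i\in F}y_i-\sum_{j\text{ served}}h_j .$$
Call the right side the *loss*. A unit of NP $k$ delivered to $j$ adds $1-e_{kj}$ to the loss, and a discarded unit adds $1$.

**Lemma 4.** *Every market satisfies $G\le K$ and $G\le8\int_0^1N(\eta)\,d\eta$.*

*Proof:* At any time, let $\mu_k$ be the amount of NP $k$ still held by unserved users. A *stage with tolerance $\eta$*, where $0\le\eta\le1/2$, repeats the following step as long as possible. Find an unserved $i\in F$ with
$$\sum_{k\text{ is }\eta\text{-close to }i}e_{ki}\mu_k\ge h_i ,$$
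and serve it from these NPs, using its own remaining holding first. That holding has efficiency $1$ and is smaller than $h_i$, so it is used up. Thus all undelivered money stays with unserved owners.

Suppose money remains at the end of the stage. Let $A'=\{k:\mu_k>0\}$, and let $U'$ consist of the unserved users with a nonzero holding. Each $i\in U'$ has an NP of efficiency $1$ in $A'$, so restricting to $A'$ does not change $\pi_i$. Hence $(A',U',c)$ is a configuration with the same efficiencies. Since the stage has stopped and $h_i\le1$, the vector $(1-\eta)\mu$ is an $\eta$-packing. The remaining money is therefore at most $N(\eta)/(1-\eta)$.

A stage with tolerance $0$ loses nothing and leaves at most $K$. This proves $G\le K$.

Continue with tolerances $2^{-T},2^{-T+1},\dots,1/2$, and then discard what is left. A stage loses at most its tolerance times the money present when it starts. The total loss is at most
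$$2^{-T}K+\sum_{j=1}^T2^{1-j}\cdot2N(2^{-j})\le2^{-T}K+8\int_0^1N(\eta)\,d\eta ,$$
because $2^{-j}N(2^{-j})\le2\int_{2^{-j-1}}^{2^{-j}}N(\eta)\,d\eta$. Let $T\to\infty$. ∎

*Proof of Theorem 1:* The first inequality is Lemma 3 for one fixed sigmoid, and the second is Lemma 4. For the third, integrate $N(\eta)\le\min\{K,\Lambda/\eta\}$ to get $\Lambda(1+\ln(K/\Lambda))$. ∎

For $0<\theta<1$ we have $\int_0^\infty\min\{K,B\eta^{-1/\theta}\}\,d\eta=B^\theta K^{1-\theta}/(1-\theta)$. So for $0<\theta\le2/3$,
$$N(\eta)\le B\eta^{-1/\theta}\text{ on }(0,1]\quad\Longrightarrow\quad\Gamma(\beta)\le\min\{K,\ 24B^\theta K^{1-\theta}\}.\tag{4}$$

### D. Rounding along a Curve

When $N(\eta)$ is of order $1/\eta$, Lemma 4 gives only $O(\log K)$. Planar structure allows a better rounding. For $i,j\in F$, let
$$E_{ij}=\sum_k\frac{c_k\hat r_{ki}}{y_i}\,e_{kj}\tag{5}$$
be the efficiency of the holding of $i$ when it is given to $j$. Note that $0<E_{ij}\le1$ and $E_{ii}=1$.

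**Lemma 5.** *Suppose there are points $\xi_i$, $i\in F$, in a planar square of side $b$, with $1-E_{ij}\le\|\xi_i-\xi_j\|^2$ for all $i,j\in F$. Then $G\le2+80b^2$.*

*Proof:* The Hilbert curve $H$ maps $[0,1]$ onto the square. It sends parameters at distance at most $4^{-n}$ into the union of two subsquares of side $2^{-n}b$ that share an edge. Hence $\|H(\tau)-H(\tau')\|^2\le20b^2|\tau-\tau'|$.

Choose $\tau_i$ with $H(\tau_i)=\xi_i$, and visit the users in nondecreasing order of $\tau_i$. We carry a pool, initially empty, that consists of scalar multiples of earlier holdings. At user $j$, do the following.

1. Discard from the pool everything that came from a user $i$ with $E_{ij}<1/2$.
2. If the pool and the holding of $j$ together suffice to serve $j$, serve it with its whole holding and a fraction of the pool.
3. Otherwise, add the holding of $j$ to the pool.

The pool grows only in step 3. After that step it is worth less than $h_j\le1$ to $j$, at efficiency at least $1/2$. So the pool never contains more than $2$ units of money.

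A unit that enters the pool at $i$ and leaves it at $j$, by delivery or by discarding, adds at most $2(1-E_{ij})\le40b^2(\tau_j-\tau_i)$ to the loss. The total of $\tau_j-\tau_i$ over all such money is at most $2$, since at most $2$ units cross any point of $[0,1]$. Discarding the final pool costs at most $2$ more. ∎

## IV. Path-Loss Markets

We now place user $i$ at $p_i\in[0,R]^D$ and NP $k$ at $o_k\in\mathbb R^D$, and set $\beta_{ki}=\ell(\|p_i-o_k\|)$. Distances are measured in units of the reference distance of the law $\ell$.

**Theorem 2.** *Fix $D\ge2$ and $\alpha>0$. Let $K\ge1$, $R\ge1$ and $V=R^D$. The supremum of $\Gamma(\beta)$ over all placements of $K$ NPs and finitely many users is*
$$\Theta\big(\min\{K,\ V^\theta K^{1-\theta}\}\big),$$
*with constants depending only on $\alpha$ and $D$, where*

- *$\theta=2/D$ for the smooth law $\ell(s)=(1+s^2)^{-\alpha/2}$;*
- *$\theta=2/(D+1)$ for the truncated law $\ell(s)=\min\{1,s^{-\alpha}\}$;*
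- *$\theta=1/D$ for the shifted law $\ell(s)=(1+s)^{-\alpha}$.*

The truncated law requires a geometric lemma, which we give first.

### A. Representative Users

**Lemma 6.** *Let $P$ be a finite nonempty subset of a unit cube in $\mathbb R^D$, and let $0<\delta\le1/8$. There is $J\subseteq P$ with $|J|=O_D(\delta^{1-D})$ such that, for every $o\in\mathbb R^D$,*
$$\operatorname{dist}(o,J)\le(1+8\delta^2)\max\{1,\operatorname{dist}(o,P)\}.$$

*Proof:* Let $X$ be a maximal $\delta$-separated subset of $\{v:\operatorname{dist}(v,P)=1/4\}$. Write $P_s$ for the closed $s$-neighborhood of $P$, and put $\lambda=(1/4-\delta)/(1/4+\delta)\ge1-8\delta$.

Within the Voronoi cell of each $p\in P$, contraction by $\lambda$ about $p$ maps $P_{1/4+\delta}$ into $P_{1/4-\delta}$ and stays in the cell. The shell $P_{1/4+\delta}\setminus P_{1/4-\delta}$ therefore has volume at most $(1-\lambda^D)2^D\le8D2^D\delta$. It contains disjoint open balls of radius $\delta/2$ around the points of $X$. Thus $|X|=O_D(\delta^{1-D})$.

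Let $J$ consist of a nearest point of $P$ to each point of $X$, together with a maximal $1/2$-separated subset of $P$. This set has the required size.

Fix $o$, let $p\in P$ be nearest to it, and put $s=\|o-p\|$. If $s\le1/2$, then $\operatorname{dist}(o,J)\le1$. Otherwise the point $v=p+(o-p)/(4s)$ is at distance exactly $1/4$ from $P$. Take $v'\in X$ with $\|v-v'\|\le\delta$, and let $p'\in J$ be the nearest point chosen for $v'$. Put $a=\|p-p'\|$.

The function $f(\zeta)=\|p'-\zeta\|^2-\|p-\zeta\|^2$ is affine, with gradient of norm $2a$. We have $f(p)=a^2$ and $f(v')\le0$, so $f(v)\le2a\delta$. Since $4s-1\ge2s$,
$$f(o)=4sf(v)-(4s-1)f(p)\le s(8a\delta-2a^2)\le8s\delta^2 .$$
Hence $\|p'-o\|^2\le s^2(1+16\delta^2)$, which gives $\|p'-o\|\le s(1+8\delta^2)$. ∎

### B. Upper Bounds

*Proof of Theorem 2, upper bounds:* Fix a set $A$ of NPs with positive prices, and let
$$\Phi(p)=\max_{k\in A}\big(\ln\ell(\|p-o_k\|)-\ln c_k\big).$$
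Then
$$1-e_{kj}\le-\ln e_{kj}=\Phi(p_j)-\ln\ell(\|p_j-o_k\|)+\ln c_k .\tag{6}$$
For all three laws, $\ln\ell$ is $\alpha$-Lipschitz, and therefore so is $\Phi$.

*1) Shifted law:* If $i$ owns $k$, then (6) gives $1-e_{kj}\le2\alpha\|p_i-p_j\|$. Given a configuration, divide $[0,R]^D$ into $O(V\eta^{-D})$ cells of diameter at most $\eta/(2\alpha)$. Taking one user of $U$ from each occupied cell gives an $\eta$-cover. Apply (4).

*2) Truncated law:* Given a configuration, divide the region into $O(V)$ unit cubes. Within each cube, divide the users of $U$ into $O(1/\eta)$ classes on which $\Phi$ varies by at most $\eta/2$. Apply Lemma 6 to the positions in each class, with $\delta=\min\{1/8,\sqrt{\eta/(16\alpha)}\}$.

Let $i\in U$ own $k$. Since $\ell(s)=\max\{1,s\}^{-\alpha}$, some selected user $j$ in the class of $i$ satisfies
$$\ln\ell(\|p_j-o_k\|)\ge\ln\ell(\|p_i-o_k\|)-8\alpha\delta^2 .$$
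As $8\alpha\delta^2\le\eta/2$ and $\Phi(p_j)\le\Phi(p_i)+\eta/2$, (6) gives $1-e_{kj}\le\eta$. The selected users thus form an $\eta$-cover of size $O(V\eta^{-1}\eta^{-(D-1)/2})=O(V\eta^{-(D+1)/2})$. Apply (4).

*3) Smooth law:* The function $\ln\ell(\|p\|)$ has Hessian
$$-\frac{\alpha I}{1+\|p\|^2}+\frac{2\alpha pp^T}{(1+\|p\|^2)^2}\succeq-\alpha I .$$
Hence $f_k(p)=\ln\ell(\|p-o_k\|)-\ln c_k+\frac\alpha2\|p\|^2$ is convex. Its gradient has norm $O(R)$ on the region. If $i$ owns $k$ and $j$ owns $l$, then
$$\begin{aligned}1-e_{kj}&\le-\ln e_{kj}-\ln e_{li}\\&=f_l(p_j)-f_l(p_i)+f_k(p_i)-f_k(p_j)\\&\le\langle\nabla f_l(p_j)-\nabla f_k(p_i),\ p_j-p_i\rangle .\end{aligned}\tag{7}$$
We combine this with the inequality $\langle v,v'\rangle\le\|v+v'\|^2/4$.

Let $D\ge3$. Given a configuration, choose an owner $i\in U$ for each $k\in A$, and map $k$ to $(p_i+\nabla f_k(p_i))/2$. These points lie in a cube of side $O(R)$. Divide it into $O(V\eta^{-D/2})$ cells of diameter at most $\sqrt\eta$. From each occupied cell take the chosen owner of one NP. By (7), these users form an $\eta$-cover, and (4) applies.

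Let $D=2$, and use the NPs and prices of Section III-C. For $i\in F$, let $\bar g_i$ be the average of the vectors $\nabla f_k(p_i)$ with weights $c_k\hat r_{ki}/y_i$. Averaging (7) over the holdings of $i$ and of $j$ gives
$$1-E_{ij}\le\langle\bar g_j-\bar g_i,\ p_j-p_i\rangle\le\|\xi_i-\xi_j\|^2,\qquad\xi_i:=(p_i+\bar g_i)/2 .$$
The points $\xi_i$ lie in a square of side $O(R)$. Lemma 5 gives $G=O(V)$, and Lemma 4 gives $G\le K$. ∎

### C. Lower Bounds

*Proof of Theorem 2, lower bounds:* In each case we pair $K$ users with $K$ NPs and apply (3).

*1) Smooth and shifted laws:* Let $\delta=\min\{1,(V/K)^{1/D}\}$. The grid $\delta\mathbb Z^D\cap[0,R]^D$ has at least $K$ points. Place one user and one NP at each of $K$ of them, and set all prices to $1$. Then $e_{kk}=1$, and $e_{ki}\le\ell(\delta)$ for $k\ne i$. The quantity $1-\ell(\delta)$ is $\Omega(\delta^2)$ for the smooth law and $\Omega(\delta)$ for the shifted law. So (3) gives both bounds.

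*2) Truncated law:* This law is flat near the transmitter, so the same grid does not work. We instead put each user at the edge of the flat zone of its NP, and let prices rise across the grid.

Let $\delta=\min\{1,(V/(16K))^{1/(D+1)}\}$. Consider the points $p$ whose first coordinate is $4n+\varphi(p)$, where
$$n\in\mathbb Z_{\ge0},\qquad4n+\tfrac12\le R,\qquad\varphi(p)\in\delta^2\mathbb Z\cap[0,\tfrac12],$$
and whose other coordinates lie in $\delta\mathbb Z\cap[0,R]$. Their number is at least
$$\frac R8\cdot\frac1{2\delta^2}\cdot\Big(\frac R\delta\Big)^{D-1}\ge K .$$
Place users at $K$ of these points. With $\nu=(1,0,\dots,0)$, pair the user at $p$ with an NP at $p-\nu$, whose price is $c_p=\exp(\alpha\varphi(p)/2)$.

For distinct users $p$ and $p'=p+v$,
$$\frac{\beta_{pp'}/c_p}{\beta_{p'p'}/c_{p'}}=\exp(-\alpha Q),\qquad Q=\ln\max\{1,\|\nu+v\|\}-\frac{\varphi(p')-\varphi(p)}2 .$$
We claim that $Q\ge\delta^2/4$. If the two points have different values of $n$, then $|v_1|\ge7/2$, and $Q\ge\ln(5/2)-1/4>1/4$. Otherwise $\varphi(p')-\varphi(p)=v_1$, and there are three cases.

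- If $v_1<0$, then $Q\ge|v_1|/2\ge\delta^2/2$.
- If $v_1>0$, then $v_1\le1/2$, and $Q\ge\ln(1+v_1)-v_1/2\ge v_1/4\ge\delta^2/4$.
- If $v_1=0$, then $\|v\|\ge\delta$, and $Q\ge\frac12\ln(1+\delta^2)\ge\delta^2/4$.

Each user therefore owns its paired NP, and all other efficiencies are at most $\exp(-\alpha\delta^2/4)$. By (3), $G=\Omega(K\delta^2)$, as required. ∎

**Remark 1.** When $K\le V$, the worst-case total regret is linear in $K$ under all three laws. The improvement begins once there is more than one NP per unit of volume. Dimension also matters: in a fixed region, the smooth law gives $\Theta(1)$ in the plane but $\Theta(K^{1/3})$ in three dimensions.

## V. Low-Rank Markets

Suppose now that connectivity is bilinear in $d$ features of the NP and $d$ features of the user, so that $\beta$ has rank at most $d$.

**Theorem 3.** *For all $K\ge1$ and $d\ge3$, the supremum of $\Gamma(\beta)$ over connectivity matrices with $K$ rows and rank at most $d$ is $\Theta(K^{1-2/(d-1)})$, with absolute constants.*

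We use the following theorem of [20]. There is an absolute constant $B_0\ge1$ with this property: for every convex body $S\subset\mathbb R^n$ with center of mass at the origin, and every $\eta\in(0,1/2)$, some polytope $P$ with at most $B_0^n\eta^{-(n-1)/2}$ vertices satisfies $(1-\eta)S\subseteq P\subseteq S$.

*Proof:* *1) Lower bound:* Let $\delta=K^{-1/(d-1)}/2$. By comparing volumes, a maximal $\delta$-separated subset of the ball of radius $1/2$ about the origin in $\mathbb R^{d-1}$ has at least $K$ points. Take $K$ of them, $\zeta_1,\dots,\zeta_K$, and set
$$v_k=\big(\zeta_k,\sqrt{1-\|\zeta_k\|^2}\big),\qquad\beta_{ki}=\langle v_k,v_i\rangle=1-\tfrac12\|v_k-v_i\|^2 .$$
This matrix has rank at most $d$ and entries in $[1/2,1]$. Its diagonal entries are $1$, and the others are at most $1-\delta^2/2$. At unit prices, (3) gives $G\ge\gamma_uK^{1-2/(d-1)}/8$.

*2) Upper bound for $d\ge4$:* In any configuration, the matrix $(e_{ki})$ is a submatrix of $\beta$ with rescaled rows and columns. So $e_{ki}=\langle a_k,b_i\rangle$, where the vectors $b_i$, $i\in U$, span $\mathbb R^n$ for some $n\le d$.

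For $\eta<1/2$, apply [20] to $S=\operatorname{conv}\{\pm b_i:i\in U\}$. By Carathéodory's theorem, each vertex of $P$ is a convex combination of at most $d+1$ of the points $\pm b_i$. Let $J$ be the set of users that appear in these combinations.

For $k\in A$, the maximum of $\langle a_k,\cdot\rangle$ on $S$ is $1$, because $k$ has an owner. Its maximum on $P$ is thus at least $1-\eta$. Hence some $j\in J$ has $e_{kj}=|\langle a_k,b_j\rangle|\ge1-\eta$. So $J$ is an $\eta$-cover, and
$$N(\eta)\le(d+1)B_0^d\eta^{-(d-1)/2}.$$
Using $N(\eta)\le N(\eta/4)$, we get $N(\eta)\le(B_1/\eta)^{(d-1)/2}$ on all of $(0,1]$, with $B_1$ absolute. Now (4) gives $\Gamma(\beta)\le24B_1K^{1-2/(d-1)}$.

*3) Upper bound for $d=3$:* We may assume that $F$ is nonempty. The matrix $E$ in (5) has rank at most $3$. Among its rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Padding with zeros if needed, we obtain
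$$E_{ij}=\langle a_i,b_j\rangle,\qquad a_i\in[-1,1]^3,\quad b_j\in[0,1]^3 .$$
Let $\sigma_j$ be the sum of the coordinates of $b_j$. Since $E_{jj}=1$, we have $1\le\sigma_j\le3$. With $\bar b_j=b_j/\sigma_j$,
$$\langle a_j-a_i,\ \bar b_j-\bar b_i\rangle=\frac{1-E_{ij}}{\sigma_j}+\frac{1-E_{ji}}{\sigma_i}\ge\frac{1-E_{ij}}3 .$$
The vector $\bar b_j-\bar b_i$ lies in the plane orthogonal to $(1,1,1)$. Let $\xi_i$ be the orthogonal projection of $a_i+\bar b_i$ onto that plane. Then the left side is at most $\|\xi_i-\xi_j\|^2/4$. Since $\|\xi_i\|\le\sqrt3+1<3$, Lemma 5 applies with $b=6$. ∎

**Remark 2.** The lower bounds of Theorems 2 and 3 hold for any prescribed sigmoid with $t,q>0$, with a constant that depends on that sigmoid. All $K$ capacities are positive. A single service class suffices, except under the truncated law, where we use rescalings of the sigmoid by factors in $[1,e^{\alpha/4}]$. Duplicating users preserves a packing, so the bounds on total regret persist with arbitrarily many users and SPs.

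## VI. Illustrative Markets

### A. Impact of the Rounding Step

The concavified intra-slice allocation of [1] does not itself achieve our bounds. Take one SP with $K$ users at distinct points of the unit square. Put an NP at each user and use the smooth law. Give all users the same sigmoid $u$, whose nonconcavity $\rho=\max(\hat u-u)>0$ is attained at $z^\circ\in(0,w)$. Set $C_k=z^\circ$ for all $k$.

Clearing the market forces the SP to buy $C$. Any allocation across pairs wastes resources, so the unique concavified optimum gives each user its own NP. By (1), this allocation has regret at least $K\rho$ at all prices. For the class $t=0.2$, $q=100$ used in [1],
$$\rho\ge\tfrac{80}{115}\,u(115)-u(80)>0.64 .$$
The regret thus exceeds $0.64K$. By Theorem 2, the same market has an outcome whose regret is bounded in terms of $\alpha$ alone.

### B. Necessity of the Logarithm

The factor $1+\ln K$ in Theorem 1 cannot be replaced by one of smaller order.

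**Proposition 1.** *For $K=2^T$ with $T\ge1$, some connectivity matrix has $\Lambda\le4$ and $\Gamma(\beta)\ge(T-3)/15$.*

*Proof:* Put one user and one NP at each leaf of a complete binary tree of depth $T$. Give length $2^{-j-2}$ to the edges between depths $j-1$ and $j$. Let $\Delta$ be the tree distance, and set $\beta_{ki}=1-\Delta(k,i)\in(1/2,1]$.

The function $\ln\beta_{ki}$ is $2$-Lipschitz in $i$. As for the shifted law, $1-e_{ki'}\le4\Delta(i,i')$ whenever $i$ owns $k$. A subtree rooted at depth $j$ has diameter less than $2^{-j-1}$. One user from each occupied subtree therefore forms a $2^{1-j}$-cover of size at most $2^j$. Together with $N\le K$, this gives $N(\eta)\le4/\eta$.

Normalize a common sigmoid as in Section III-B. As $tq\to\infty$, the function $g$ tends to a unit step at $1$. We may thus choose it with $w>1/3$ and with $g(z)\le1/K$ for $z\le1-1/K$. Since also $g(y)\le\min\{y,1\}$, we have
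$$y-g(y)\ge\operatorname{dist}(y,\mathbb Z)-1/K\qquad\text{for all }y\ge0 .$$
Set $C_k=1/3$. The concavified gain is then $K/3$.

Take a true optimum that uses all capacity, and put $y_i=\sum_kr_{ki}$. Then $G=\sum_i(y_i-g(z_i))$. From $g(z_i)\le z_i$ and $g(z_i)\le g(y_i)$ we obtain, respectively,
$$\sum_{k,i}r_{ki}\Delta(k,i)\le G,\qquad\sum_i\operatorname{dist}(y_i,\mathbb Z)\le G+1 .$$
The capacity of every subtree is at distance $1/3$ from $\mathbb Z$. So at least $2^j/3-(G+1)$ units of resources cross the edges between depths $j-1$ and $j$. Hence
$$G\ge\sum_{j=1}^T2^{-j-2}\Big(\frac{2^j}3-G-1\Big)\ge\frac T{12}-\frac{G+1}4 ,$$
which gives $G\ge(T-3)/15$. ∎

## VII. Concluding Remarks

The worst-case distance of a slicing market from competitive equilibrium is governed, within a logarithmic factor, by the packing profile of its connectivity matrix. We found the exact order of the total regret for three path-loss laws and for every bound on the rank. Rounding within the slices improves the guarantee of the clock auction of [1] accordingly, and no mechanism with linear prices can achieve a total regret of smaller worst-case order.

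These results concern the worst case, and we have not optimized the constants. Theorem 2 does not cover independent shadowing on each link, although Theorem 1 applies to any matrix that results from it. Determining the packing profile under such fading remains open.
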